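# Detectability of the modularity spectral method from a single determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the phase diagram that Kawamoto and Kabashima found, by the replica method, for spectral bisection of two-block random regular graphs. The detectability threshold is independent of the resolution parameter, and a first-order transition leads to an unpartitioned phase when that parameter is small. The main step locates all outlying eigenvalues through the non-backtracking determinant, which we control by exchanging two half-edges. Friedman's theorem is not assumed and follows from the same argument.

## Introduction

Bisection of a random graph with two planted blocks is a standard test of community detection. The spectral method splits the nodes according to the signs of the leading eigenvector of the modularity matrix [1]. This vector may be correlated with the planted blocks (the *detectable phase*), or it may split the graph with no such correlation (the *undetectable phase*). It may also have a single sign, so that nothing is split (the *unpartitioned phase*).

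Kawamoto and Kabashima [2], building on [3], located these phases and concluded that the detectability threshold does not depend on the resolution parameter. They state their formulas as exact for random regular graphs, and as an effective medium approximation for other degree distributions. The exact statement is the theorem proved here.

The difficulty is to exclude stray eigenvalues above the spectral band. Without blocks, this is Friedman's theorem [4], whose proof was shortened by Bordenave [5] and again by the polynomial method [6]. With blocks, Banks, Mohanty and Raghavendra [7] showed that an outlier appears above the threshold and conjectured that there are no others. The closest result is due to Bowen [8], who determines the outliers by the polynomial method in a permutation model of even degree. He leaves open whether that argument extends to the simple graphs of [2]. For those he announces a proof with Embry by the high-trace method, including eigenvector alignment.

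We instead prove convergence of a characteristic polynomial, following the scheme of Bordenave, Chafaï and García-Zelada [9]. The scheme was applied to sparse directed graphs in [10, 11], where Poisson product limits and cancellations among minors already appear. Coste [10] proposed it for undirected regular graphs and identified tightness as the missing step. Mohanty and Rajaraman [12] expanded the second moment of a non-backtracking determinant over subgraphs of minimum degree two, and obtained Friedman's bound up to a constant factor.

Our contribution is tightness on the optimal disk. A sign-reversing symmetry bounds the coefficients of degree up to $\varepsilon N$, and a crude bound $\mathrm e^{o(N)}$ on the determinant disposes of the rest. We need no traces of growing powers, no removal of tangles, and no expansion in $1/N$. Beyond textbook facts, the proof of the theorem quotes only the Alon–Boppana bound.

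We first state the phase diagram and prove it in the two sections that follow. The section on fluctuating degrees and the Appendix are supplements, on which the proof does not depend.

## Framework and phase diagram

Let $G$ have $N$ nodes, adjacency matrix $A$, degree vector $\boldsymbol c$ and total degree $K$. The modularity matrix with resolution parameter $\theta>0$ is
$$
B=A-\theta\,\boldsymbol c\boldsymbol c^{\top}/K .
$$
As observed in [2], this framework includes the normalized cut. If a bisection $\boldsymbol s\in\{\pm1\}^N$ cuts $E_{12}$ edges and its parts have total degrees $K_1,K_2>0$, then
$$
K(1-\theta)-\boldsymbol s^{\top}B\boldsymbol s=\frac{4K_1K_2}{K}\,(f_{\rm Ncut}-\theta),\qquad f_{\rm Ncut}=\frac{KE_{12}}{K_1K_2}.
$$
Hence the two objectives have the same optimal bisections at $\theta=\min f_{\rm Ncut}$.

Fix blocks $V_1,V_2$ of sizes $p_1N,p_2N$. Let $G$ be uniform among the simple $c$-regular graphs with exactly $\gamma N$ edges between the blocks, and put
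$$
q=c-1,\qquad \Gamma=1-\frac{\gamma}{cp_1p_2}.
$$
We let $N\to\infty$ through admissible sizes, and "whp" means with probability tending to one.

The planted vector $\boldsymbol\sigma$ equals $\sqrt{p_2/p_1}$ on $V_1$ and $-\sqrt{p_1/p_2}$ on $V_2$, so that $\boldsymbol\sigma\perp\boldsymbol 1$ and $|\boldsymbol\sigma|^2=N$. Let $\lambda_1$ be the largest eigenvalue of $B$, and let $\boldsymbol x$ be any corresponding eigenvector with $|\boldsymbol x|^2=N$. The order parameter is $m=\boldsymbol\sigma^{\top}\boldsymbol x/N$. It is proportional to the difference between the two block means of $\boldsymbol x$, which is the criterion of detectability computed in [2]. Define
$$
(\lambda_*,\,m_*^2)=
\begin{cases}
\left(2\sqrt q,\ 0\right), & \Gamma\le 1/\sqrt q,\\[2mm]
\left(q\Gamma+\dfrac1\Gamma,\ \dfrac{c\,(q\Gamma^2-1)}{q^2\Gamma^2-1}\right), & \Gamma>1/\sqrt q .
\end{cases}
\tag{1}
$$

**Theorem.** *Fix $c\ge3$, $0<p_1<1$, $0\le\Gamma\le1$ and $\theta>0$. Then $\lambda_1\to\max\{c(1-\theta),\lambda_*\}$ in probability and in mean.*

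1. *If $c(1-\theta)>\lambda_*$, then whp $\boldsymbol x=\pm\boldsymbol 1$, and the graph is unpartitioned.*
2. *If $c(1-\theta)<\lambda_*$, then whp the leading eigenspace of $B$ is that of $A$ on $\boldsymbol 1^\perp$, which does not depend on $\theta$. Moreover, $m^2\to m_*^2$ in probability.*

Thus the detectability threshold is $\Gamma=1/\sqrt{c-1}$ whenever the graph is partitioned. Solving $c(1-\theta)=\lambda_*$ shows that the unpartitioned phase is the region
$$
\theta<\theta_{\max}=1-\frac{2\sqrt q}{c},\qquad
\Gamma<\Gamma_{\rm un}=\frac{c(1-\theta)+\sqrt{c^2(1-\theta)^2-4q}}{2q}.
$$
In this range $\Gamma_{\rm un}>1/\sqrt q$. The limit of $m^2$ therefore jumps at $\Gamma_{\rm un}$, whereas it vanishes continuously at the detectability threshold.

In the variables of [2, 3], the mean of $\boldsymbol x$ on $V_1$ is $c\hat m_{11}/(\phi-c\hat a)$, with $\phi=\lambda_*$ and $\hat a=1/(q\Gamma)$. Equating it to $m_*\sqrt{p_2/p_1}$ gives their remaining formula,
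$$
\hat m_{11}^2=\frac{p_2}{cp_1}\Bigl(1-\frac1{q^2\Gamma^2}\Bigr)(q\Gamma^2-1).
$$

## Outlying eigenvalues of the random regular graph

### Pairings and short cycles

Give each node $c$ half-edges, or *stubs*. Let $\pi$ be a uniform pairing of the stubs with exactly $\gamma N$ pairs between the blocks. Conditioned on being simple, the resulting multigraph has the law of $G$.

Give a pair of stubs at nodes $i,j$ the weight $\Pi_{ij}/c$, where
$$
\Pi=(\boldsymbol 1\boldsymbol 1^{\top}+\Gamma\boldsymbol\sigma\boldsymbol\sigma^{\top})/N,
\qquad
\Pi^\ell=(\boldsymbol 1\boldsymbol 1^{\top}+\Gamma^\ell\boldsymbol\sigma\boldsymbol\sigma^{\top})/N .
$$
For a set $H$ of $h$ disjoint pairs, let $w(H)$ be the product of their weights. If $h/N$ is below a small constant, then
$$
\Pr(H\subset\pi)=\mathrm e^{O(h^2/N)}\,w(H). \tag{2}
$$
To see this, impose the pairs one at a time. Suppose that $n_r$ stubs remain in block $r$, of which $n_{rs}$ must be paired into block $s$. By symmetry, a given pair between blocks $r$ and $s$ has conditional probability $n_{rs}/[n_r(n_s-\delta_{rs})]$. Initially $n_{rs}/(n_rn_s)$ is the weight of the pair, and each step lowers each count by at most two. This gives (2).

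A path can pass through a node in $cq$ ways. Summing over the intermediate nodes, the paths of length $\ell$ from a given stub at $i$ to a given stub at $j$, and the cycles of length $\ell$, have total weights at most
$$
\frac{q^{\ell-1}}{c}(\Pi^\ell)_{ij}
\qquad\text{and}\qquad
\mu_\ell=\frac{q^\ell+(q\Gamma)^\ell}{2\ell}, \tag{3}
$$
respectively. For fixed $\ell$ these bounds are asymptotically exact, because only sequences with a repeated node are overcounted.

Let $X_\ell$ be the number of cycles of length $\ell$. We argue as in [13]. By (2), a fixed graph with more edges than nodes has $O(1/N)$ expected copies. Hence only node-disjoint cycles contribute to the limits of the joint factorial moments of the $X_\ell$, and these limits are the corresponding products of the $\mu_\ell$. So the $X_\ell$ converge jointly to independent Poisson variables $Y_\ell$ with means $\mu_\ell$.

In particular, the probability of a simple graph tends to $\mathrm e^{-\mu_1-\mu_2}>0$. Whatever holds whp for $\pi$ therefore holds whp for $G$.

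### The determinant

Let $P$ be the permutation matrix of $\pi$, and let $U$ be the stub–node incidence matrix. Then $U^{\top}U=cI$ and $U^{\top}PU=A$. The matrix $M=UU^{\top}-I$ has entry one for two distinct stubs at the same node, and zero otherwise. The non-backtracking matrix is $W=PM$, and we study
$$
F_N(z)=\det(I-zW)=\sum_k f_k\,(-z)^k
\qquad\text{on}\qquad \mathbb D=\{|z|<1/\sqrt q\}.
$$

Write $I-zW=(I+zP)-zPUU^{\top}$. Since $(I+zP)^{-1}P=(P-zI)/(1-z^2)$, the matrix determinant lemma gives the Ihara–Bass formula [14],
$$
F_N(z)=(1-z^2)^{cN/2-N}\det\bigl((1+qz^2)I-zA\bigr). \tag{4}
$$
The map $\Lambda(z)=qz+1/z$ sends $\mathbb D\setminus\{0\}$ conformally onto the complement of the band $[-2\sqrt q,2\sqrt q]$. By (4), it matches the zeros of $F_N$ in $\mathbb D$ with the eigenvalues of $A$ outside the band, with multiplicities. The next two lemmas show that $F_N$ stays bounded on compact subsets of $\mathbb D$.

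**Lemma 1.** *For each $0<y<1/q$ there is $\varepsilon>0$ such that $\mathbb E f_k^2=O(y^{-k})$, uniformly in $k\le\varepsilon N$.*

*Proof.* The coefficient $f_k$ is the sum of the principal $k\times k$ minors of $PM$. By the Cauchy–Binet formula,
$$
\mathbb E f_k^2=\sum_{S,T,S',T'}\mathbb E\bigl[\det P_{S,T}\det P_{S',T'}\bigr]\,\det M_{T,S}\,\det M_{T',S'}, \tag{5}
$$
where $S,T,S',T'$ are sets of $k$ stubs. The *pattern* of a stub records which of these four sets contain it. Call the stub *odd* if it lies in an odd number of them.

*Cancellation.* There are eight odd patterns and two blocks. If a term has more than 16 odd stubs, two of them have the same pattern and lie in the same block. Exchanging these two stubs preserves the law of $\pi$. In $P_{S,T}$ and $P_{S',T'}$, it makes one row or column transposition for each of the four sets that contains the stubs. The product of the two minors changes sign, so its expectation is zero. We discard these terms and bound the others in absolute value.

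*The remaining terms.* The product of the minors of $P$ is $\pm1$ if $T=\pi S$ and $T'=\pi S'$, and zero otherwise. In the first case, $S\cup T\cup S'\cup T'$ is the set of stubs of a subgraph $H\subset\pi$, say with $h$ edges. All but at most 16 of its $2h$ stubs lie in at least two of the sets. Hence $4k\ge4h-16$, that is,
$$
h\le k+4. \tag{6}
$$
Without the cancellation we would only have $h\le 2k$.

Suppose that the minors of $M$ are also nonzero. They then have no zero row or column, so $H$ has no node of degree one. Thus $H$ consists of $\kappa$ cycle components and $j$ paths whose ends lie among $u$ nodes of degree at least three. Counting path ends gives $3u\le2j$.

If $a,b$ are the two stubs at a node of degree two in $H$, the absence of zero rows and columns gives $a\in S\Leftrightarrow b\in T$ and $a\in T\Leftrightarrow b\in S$, and likewise for $S',T'$. The same relations hold when $b=\pi a$. So one pattern determines all the patterns along a path or cycle, and at most $16^{j+\kappa}$ quadruples produce a given $H$.

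Each minor of $M$ is at most $(c!)^u$ in absolute value, since a nonzero term in its expansion involves a choice only at the $u$ branching nodes. With $D=16\,(c!)^2$ we obtain
$$
\mathbb E f_k^2\le\sum_{H:\,h\le k+4}D^{\,j+\kappa}\Pr(H\subset\pi), \tag{7}
$$
where $H$ runs over sets of disjoint pairs with no node of degree one.

*Counting.* Fix $y'$ with $y<y'<1/q$. For large $N$ we have $j\le h\le2\varepsilon N$. If $\varepsilon$ is small, (2) and (6) give
$$
y^{k+4}\Pr(H\subset\pi)\le (y')^h\,w(H).
$$
Attach a factor $y'$ to each edge and a factor $D$ to each path or cycle, and sum (3) over $\ell$. Because $qy'<1$, the paths between two given stubs contribute at most $C/N$, and the cycles contribute at most $C$. The constant $C$ does not depend on $\varepsilon$.

There are at most $N^u/u!$ choices of the branching nodes and $2^{cu}$ choices of their $2j$ stubs. These stubs can be matched as path ends in $(2j-1)!!\le j^j$ ways. Therefore
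$$
y^{k+4}\,\mathbb E f_k^2
\le\sum_{\kappa\ge0}\frac{C^\kappa}{\kappa!}\sum_{j\le2\varepsilon N}\ \sum_{u\le2j/3}2^{cu}C^j\,\frac{j^u}{u!}\Bigl(\frac jN\Bigr)^{j-u}
\le \mathrm e^{C}\sum_{j\ge0}\bigl(2^c\,\mathrm e\,C\,(2\varepsilon)^{1/3}\bigr)^j .
$$
The last step uses $j-u\ge j/3$ and $\sum_u j^u/u!\le\mathrm e^j$. The series converges when $\varepsilon$ is small. ∎

**Lemma 2.** *For each $R<1/\sqrt q$ and $\eta>0$, whp $\max_{|z|\le R}|F_N(z)|\le\mathrm e^{\eta N}$.*

*Proof.* We use the classical bound on Weierstrass factors: for $v\in\mathbb C$ and $n\ge2$,
$$
\log|1-v|+\operatorname{Re}\sum_{k=1}^{n-1}\frac{v^k}{k}\le \mathrm e\,n\,|v|^n. \tag{8}
$$
If $|v|\le1-1/n$, the left side is at most $\sum_{k\ge n}|v|^k/k\le|v|^n$. Otherwise it is at most $|v|+\sum_{k=1}^{n-1}|v|^k$, and each of these $n$ terms is at most $\mathrm e|v|^n$.

Fix $L$, take $n=2L$, and sum (8) over $v=z\zeta$, where $\zeta$ runs through the eigenvalues of $W$. Schur's inequality bounds $\sum|\zeta|^{2L}$ by the squared Frobenius norm of $W^L$. So for $|z|\le R$,
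$$
\log|F_N(z)|\le\sum_{k=1}^{2L-1}\operatorname{tr}W^k+2\mathrm eL\,R^{2L}\,\|W^L\|_{\rm F}^2 .
$$
Each row of $W^L$ sums to $q^L$. Its entries are zero or one unless its stub is within distance $L+1$ of a cycle of length at most $2L$. The number of such rows and the traces above are at most a constant times $X_1+\dots+X_{2L}$, which is bounded in probability. Hence
$$
\max_{|z|\le R}\log|F_N(z)|\le 2\mathrm e\,cL\,(qR^2)^L\,N+O(1)
$$
in probability. Since $qR^2<1$, a large fixed $L$ proves the lemma. ∎

### The limit and its zeros

Fix $\rho<R<1/\sqrt q$, and take $\varepsilon$ from Lemma 1 with $y=R^2$. Then $\sum_{k\le\varepsilon N}|f_k|\rho^k$ has bounded expectation. By Lemma 2 and Cauchy's estimate, whp
$$
\sum_{k>\varepsilon N}|f_k|\rho^k\le \mathrm e^{\eta N}\,\frac{(\rho/R)^{\varepsilon N}}{1-\rho/R},
$$
which tends to zero if $\eta$ is small. Thus $\max_{|z|\le\rho}|F_N|$ is bounded in probability for every $\rho<1/\sqrt q$. By Montel's theorem, the $F_N$ are tight as random analytic functions on $\mathbb D$.

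It remains to identify the limit. A closed walk counted by $\operatorname{tr}W^k$ covers either a cycle or a graph with more edges than nodes. So for fixed $k$, whp $\operatorname{tr}W^k=\sum_{\ell\mid k}2\ell X_\ell$. Near zero we have $F_N(z)=\exp(-\sum_k z^k\operatorname{tr}W^k/k)$. The Taylor coefficients of $F_N$ therefore converge jointly in law to those of
$$
F(z)=\prod_{\ell\ge1}(1-z^\ell)^{2Y_\ell}=(1-qz)(1-q\Gamma z)\,\mathrm e^{g(z)}, \tag{9}
$$
where, by the formula for $\mu_\ell$ in (3),
$$
g(z)=-2\sum_\ell(Y_\ell-\mu_\ell)z^\ell+2\sum_\ell Y_\ell\bigl(\log(1-z^\ell)+z^\ell\bigr).
$$
Since $\mathbb E|Y_\ell-\mu_\ell|\le q^{\ell/2}$ and $\mathbb EY_\ell\le q^\ell$, both series almost surely converge locally uniformly on $\mathbb D$. The right side of (9) thus extends $F$ to $\mathbb D$, and by tightness $F_N\to F$ in law there.

The zeros of $F$ in $\mathbb D$ are deterministic. They are $1/q$ and, if $\Gamma>1/\sqrt q$, also $1/(q\Gamma)$. Apply Skorokhod's representation and Hurwitz's theorem on $|z|\le\rho$, with $\rho$ arbitrarily close to $1/\sqrt q$, and translate by (4). The first zero accounts for the eigenvalue $\Lambda(1/q)=c$ of the vector $\boldsymbol 1$. We have proved the following.

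**Proposition 1.** *If $\Gamma>1/\sqrt q$, one eigenvalue of $A$ on $\boldsymbol 1^\perp$ converges in probability to $q\Gamma+1/\Gamma$. With that single exception, for every $\Gamma\in[0,1]$ and $\delta>0$, whp all eigenvalues of $A$ on $\boldsymbol 1^\perp$ have modulus at most $2\sqrt q+\delta$.*

## Leading eigenvector of the modularity matrix

The Alon–Boppana bound [15] states that the second largest eigenvalue of a $c$-regular graph is at least $2\sqrt q-o(1)$ as $N\to\infty$. Together with Proposition 1, it shows that the largest eigenvalue of $A$ on $\boldsymbol 1^\perp$ tends to $\lambda_*$.

For a regular graph, $B\boldsymbol 1=c(1-\theta)\boldsymbol 1$, and $B=A$ on $\boldsymbol 1^\perp$. Also $\|B\|$ is bounded, so convergence of $\lambda_1$ in probability implies convergence in mean. This proves everything in the theorem except the limit of $m^2$.

We read that limit from the spectral measure $\nu_N$ of $A$ at the unit vector $\boldsymbol\sigma/\sqrt N$. Let $A_k$ count the non-backtracking walks of length $k$ between nodes. We have $A_0=I$, $A_1=A$, $A_2=A^2-cI$, and $A_{k+1}=AA_k-qA_{k-1}$ for $k\ge2$. Equivalently, for small $z$,
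$$
\sum_{k\ge0}A_kz^k=\frac{1-z^2}{z}\,\bigl(\Lambda(z)I-A\bigr)^{-1}. \tag{10}
$$

For fixed $k\ge1$, the path statistic of [7] satisfies
$$
\boldsymbol\sigma^{\top}A_k\boldsymbol\sigma/N\to cq^{k-1}\Gamma^k\quad\text{in probability}. \tag{11}
$$
Indeed, walks that repeat a node contain a short cycle, so their number is bounded in probability. By (2) and (3), the sum over the other walks has mean
$$
cq^{k-1}\boldsymbol\sigma^{\top}\Pi^k\boldsymbol\sigma+O(1)=cq^{k-1}\Gamma^kN+O(1).
$$
Its variance is $O(N)$, because only $O(N)$ pairs of paths in the graph share a node, and (2) factorizes up to $1+O(1/N)$ for node-disjoint paths.

Since $A_k$ is a monic polynomial of degree $k$ in $A$, (11) shows that $\nu_N$ converges weakly in probability to a deterministic measure $\nu$. By Proposition 1, $\nu$ has no mass above $\lambda_*$. Equations (10) and (11) give
$$
\int\frac{d\nu(t)}{\Lambda(z)-t}=\frac{z\,(1+\Gamma z)}{(1-z^2)(1-q\Gamma z)} \tag{12}
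$$
for small $z>0$. Put $z_*=\min\{1/\sqrt q,\,1/(q\Gamma)\}$, so that $\Lambda(z_*)=\lambda_*$. By analyticity, (12) holds for all $0<z<z_*$.

Multiply (12) by $\Lambda(z)-\lambda_*=(1-z/z_*)(1-qzz_*)/z$ and let $z\uparrow z_*$. Dominated convergence yields
$$
\nu(\{\lambda_*\})=\lim_{z\uparrow z_*}\ \frac{1-z/z_*}{1-q\Gamma z}\cdot\frac{(1-qzz_*)(1+\Gamma z)}{1-z^2}. \tag{13}
$$

Suppose that $\Gamma>1/\sqrt q$. The first fraction in (13) equals one, and the second tends to $m_*^2$. By Proposition 1, in case 2 of the theorem, $m^2$ is whp the whole $\nu_N$-mass of any sufficiently small fixed neighborhood of $\lambda_*$. Hence $m^2\to m_*^2$.

Suppose that $\Gamma\le1/\sqrt q$. The first fraction lies in $[0,1]$, and the second tends to zero, so $\nu([\lambda_*,\infty))=0$. For every $\delta>0$, whp $m^2\le\nu_N([\lambda_*-\delta,\infty))$. Letting $N\to\infty$ and then $\delta\to0$ gives $m^2\to0$. This completes the proof of the theorem. ∎

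## Fluctuating degrees and the stochastic block model

For irregular graphs, the values in [2] are approximate. The way in which they depend on $\theta$ and $\Gamma$ can nevertheless be established exactly. Let both blocks have the same fixed degree distribution with finite support and mean $\bar c>0$. Put $\Gamma=1-\gamma/(\bar cp_1p_2)$, and let $\Omega=\boldsymbol c^{\top}\boldsymbol x/N$. A nonzero $\Omega$ marks the unpartitioned solution in [2].

**Proposition 2.** *There are constants $\lambda_{\rm d},m_{\rm d}$ independent of $\theta$, and $\lambda_{\rm u}$ independent of $\Gamma$, such that in probability*
$$
\lambda_1\ge\max\{\lambda_{\rm d},\lambda_{\rm u}\}-o(1),\qquad m\,(\lambda_1-\lambda_{\rm d})\to0,\qquad \Omega\,(\lambda_1-\lambda_{\rm u})\to0 .
$$
*If the gap between the two largest eigenvalues of $B$ is whp bounded away from zero, then also $m\,(m^2-m_{\rm d}^2)\to0$.*

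*Proof.* Equation (2) holds with $\bar c$ in place of $c$, and the Poisson argument again lets us pass to simple graphs. As in (11), the quantities
$$
\boldsymbol\sigma^{\top}A^k\boldsymbol\sigma/N,\qquad \boldsymbol c^{\top}A^k\boldsymbol c/N,\qquad \boldsymbol c^{\top}A^k\boldsymbol\sigma/N
$$
converge in probability, and only walks covering a tree contribute. The vector $\boldsymbol\sigma$ sums to zero over the nodes of each degree. Summing over the position of a leaf that carries no extra factor $\sigma_i$ therefore replaces its edge factor $1+\Gamma\sigma_i\sigma_j$ by one. Removing leaves in turn shows that the second limit is independent of $\Gamma$ and that the third is zero.

By induction on $k$, it follows that $|B^k\boldsymbol\sigma-A^k\boldsymbol\sigma|=o(\sqrt N)$. Also, $\boldsymbol c^{\top}B^k\boldsymbol c/N$ is a polynomial in $\theta/\bar c$ and the numbers $\boldsymbol c^{\top}A^i\boldsymbol c/N$. Since $\|B\|$ is bounded, the spectral measures of $B$ at $\boldsymbol\sigma/\sqrt N$ and $\boldsymbol c/\sqrt N$ converge. The first limit is independent of $\theta$, and the second is independent of $\Gamma$.

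Let $\lambda_{\rm d}$ and $\lambda_{\rm u}$ be the upper ends of their supports, and let $m_{\rm d}^2$ be the mass of the first limit at $\lambda_{\rm d}$. At finite $N$, the two measures have no mass above $\lambda_1$, and their masses at $\lambda_1$ are at least $m^2$ and $\Omega^2$. Weak convergence gives the three displayed claims. If there is a gap and $|m|$ is bounded below, then $m^2$ is whp the whole mass of the first measure near $\lambda_{\rm d}$. This gives the last claim. ∎

For the stochastic block model with Poisson degrees, the estimates of [2] describe finite graphs and cannot be limits as $N\to\infty$. The cause is the familiar effect of high degrees [16]. For every fixed $d$, the graph whp has two components that are stars with $d$ leaves. By interlacing, $\lambda_1\ge\sqrt d$, so $\lambda_1\to\infty$. On the other hand, $|(B\boldsymbol\sigma)_i|\le(1+\theta)\,c_i\max_j|\sigma_j|$, so $|B\boldsymbol\sigma|/\sqrt N$ is bounded in probability. Hence $|m|\le|B\boldsymbol\sigma|/(\lambda_1\sqrt N)\to0$.

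## Summary and discussion

We proved the exact phase diagram of [2] for every degree $c\ge3$ and all block proportions, including the critical value of $\Gamma$. The transitions have simple origins. The detectability threshold is the point at which the zero $1/(q\Gamma)$ of (9) enters the disk $\mathbb D$, and this does not involve $\theta$. The first-order transition is the crossing of $\lambda_*$ with the eigenvalue $c(1-\theta)$ of the constant vector.

With one block, that is, with $\Pi=\boldsymbol 1\boldsymbol 1^{\top}/N$, the proof of Proposition 1 is a proof of Friedman's theorem. Unlike the polynomial method [6, 8], it gives no rate of convergence. For irregular degrees, Proposition 2 shows that the eigenvalue of the detectable branch is independent of $\theta$, but we do not determine the phase boundaries.

## Appendix: Partition by signs

In [2], the fraction of correctly classified nodes is estimated by a Gaussian approximation. We add two exact statements for regular graphs.

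**(a)** *In the detectable phase, choose the sign of $\boldsymbol x$ so that $m>0$. The fraction of $V_r$ on which $x_i>0$ converges in probability to a constant $\alpha_r$ independent of $\theta$, and $\alpha_1>\alpha_2$.*

**(b)** *If $p_1=p_2$ and $\Gamma\le1/\sqrt q$, and the blocks are placed uniformly at random, then every bisection $\boldsymbol s$ computed from $G$ satisfies $\boldsymbol s^{\top}\boldsymbol\sigma/N\to0$ in probability.*

For unequal blocks at or below the threshold, we claim only $m\to0$, as in the theorem.

Both proofs use the labelled $c$-regular tree in which each child copies its parent's block with probability $\Gamma$, and otherwise draws a block from $(p_1,p_2)$. By (2) and the variance argument for (11), the empirical law of labelled balls of any fixed radius converges to that of this tree.

*Proof of (a).* The case $\Gamma=1$ follows from $m\to1$, so let $\Gamma<1$. By (10), the polynomial expressing $A_k$ in terms of $A$ is $O(kq^{k/2})$ on the band. At $\lambda_*$ it is asymptotic to $\beta(q\Gamma)^k$ for some $\beta>0$. Proposition 1 therefore gives
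$$
\bigl|(q\Gamma)^{-k}A_k\boldsymbol\sigma-\beta m\boldsymbol x\bigr|/\sqrt N\to0
$$
in probability, as $N\to\infty$ and then $k\to\infty$.

On the tree, $(q\Gamma)^{-k}$ times the sum of $\sigma$ over generation $k$ is the Kesten–Stigum martingale [17]. Its increments have variance $O((q\Gamma^2)^{-k})$, so it converges in $L^2$. Call the limit $\bar Z_r$ when the root is in block $r$. The empirical law of $\beta m x_i$ on $V_r$ then converges to the law of $\bar Z_r$.

We check that $\bar Z_r$ has no atoms. Let $Z_r$ be the analogous limit when the root has $q$ children, so that $\mathbb EZ_1>0>\mathbb EZ_2$. Then $q\Gamma Z_r$ and $q\Gamma\bar Z_r$ are sums of $q$ and $c$ independent copies of a variable $\xi_r$, whose law mixes those of $Z_1,Z_2$ with positive weights. Suppose that the largest atom of $Z_1$ or $Z_2$ has mass $a>0$ and belongs to $Z_r$. Since $q\ge2$, the Cauchy–Schwarz inequality gives
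$$
a\le\sum_t\Pr(\xi_r=t)^2\le a .
$$
So $\xi_r$ consists entirely of atoms of mass $a$, and each of them has mass $a$ under both $Z_1$ and $Z_2$. These two laws then coincide, although their means differ. Hence there are no atoms, and $\alpha_r=\Pr(\bar Z_r>0)$.

Using the same copying decisions and fresh draws for both root labels gives $\bar Z_1\ge\bar Z_2$. With positive probability, every node in the first $k$ generations copies its parent. On this event, $\bar Z_r$ is a positive multiple of a sum of $cq^{k-1}$ independent copies of $Z_r$. For large $k$, the law of large numbers gives $\bar Z_1>0>\bar Z_2$ with positive probability. Thus $\alpha_1>\alpha_2$. ∎

*Proof of (b).* We reduce to the tree, as Mossel, Neeman and Sly [18] did for Poisson degrees. We quote the non-reconstruction theorem [19]: for $p_1=p_2$ and $q\Gamma^2\le1$, the mutual information $I_k$ between the root label and the labels of generation $k$ tends to zero.

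Choose $n$ independent uniform roots in $G$. Whp their balls of radius $k$ are disjoint trees. Let $\mathcal Y$ record the labels at depth $k$, the total number of $V_1$-nodes in the balls, and the total number of cut edges in the balls. Given $G$, the roots, $\mathcal Y$ and all outside labels, the labelling of the balls is uniform among those with that value of $\mathcal Y$. The two counts have entropy $O_k(\log n)$. By data processing, the mutual information $J$ between the root labels and the pair ($G$, roots) satisfies
$$
\limsup_{N\to\infty}J\le nI_k+O_k(\log n).
$$

Suppose that, along a subsequence, $|\boldsymbol s^{\top}\boldsymbol\sigma|\ge\delta N$ with probability at least $\delta$. For large $n$, the event $|\sum_{\rm roots}s_i\sigma_i|\ge\delta n/2$ then has probability at least $\delta/2$. If the root labels were independent of ($G$, roots), Hoeffding's inequality would bound its probability by $2\mathrm e^{-n\delta^2/8}$. Data processing now gives $J\ge n\delta^3/16-2\log2$. Taking $k$ large and then $n$ large yields a contradiction. ∎
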